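\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}\newcommand{\Var}{\operatorname{Var}}
\title{Any Plateau Is Possible:\\ \large Limits of Calibration for Keep-If-Better Search under Non-Logistic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With reversible mutation, bounded quality and logistic comparison noise, re-evaluated keep-if-better search has a stationary law. Its mean quality, the plateau, rises as the noise falls and can be computed from runs without selection. Li (2026) extends the formula to other symmetric noise in a diffusion limit, tests it on LLM-guided search, and leaves open whether a stationary law always exists. We determine exactly which plateau curves occur on countable spaces with quality in $[0,1]$. For Gaussian noise, reversibility and arbitrarily small quality steps impose no restriction at all. The plateau can be any continuous $(0,1)$-valued function of the noise level, and the noise levels at which a stationary law exists can form any $F_\sigma$ set, for instance the rationals. For each $d$, all these behaviours occur in a single family of mutation operators that gives identically distributed data in every experiment that sees only qualities and draws at most $d$ children per candidate. The same holds for every continuous symmetric noise law of full support, at all noise levels at which it is not logistic over the range of one step. For finite budgets the restriction on $d$ is sharp up to a constant factor: at any such noise level, predicting the quality after $T$ steps requires $\Theta(\log T)$ children of one candidate in the worst case, however many samples are taken in total. A one-dimensional example satisfies all hypotheses of Li's small-step theorem and has no stationary law at any sufficiently small step size.
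\end{abstract}

\section{Introduction}
Prompt and program optimisers often accept an edit when it beats its parent on a fresh minibatch of tasks \citep{agrawal2025}. Running such a loop is expensive. One would like to know beforehand what quality it will reach and how much a larger minibatch would add. \citet{li2026} proposes to find out by \emph{calibration}: run the mutation operator without selection, record the qualities $f$, and reweight them by $e^{\beta f}$, with $\beta$ determined by the noise.

For reversible mutation and logistic noise this tilt is the exact stationary law, because the gate is Barker's rule \citep{barker1965}. For other symmetric noise, including the Gaussian noise that approximates a minibatch, Li proves that it is the stationary law of a small-step diffusion limit. That paper leaves open whether the search itself always has a stationary law, and it does not prove that such laws converge to the tilt. In its experiments the predicted values fail, while the level reached rises with the minibatch size in six of seven settings. It is natural to hope for a better predictor based on richer calibration data, or at least for a theorem that less noise gives a higher plateau. We show how much of this is possible in general.
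\begin{enumerate}
\item \textbf{Reversibility and small steps do not constrain the plateau.} For any irreducible kernel on a countable space with quality in $[0,1]$, the plateau has the form $W_1/(W_0+W_1)$, with $W_0,W_1$ lower semicontinuous functions of the noise level. Under Gaussian noise every such pair is realised exactly by a reversible kernel with arbitrarily small quality steps (Theorem~\ref{thm:main}). One can prescribe, separately for each minibatch size, whether a stationary law exists and what its mean in $(0,1)$ is (Corollary~\ref{cor:gauss}).
\item \textbf{Calibration data need not constrain it either.} For any fixed $d$, all these kernels can be chosen to produce the same data in every experiment that observes qualities and draws at most $d$ children from each candidate. The experiment may be adaptive and infinitely long.
\item \textbf{At budget $T$, logarithmic branching is necessary and sufficient.} At any fixed level of Gaussian noise, two finite reversible models agree in all such experiments with $d\le c\log T$, although after $T$ steps the search has quality near $0$ in one and near $1$ in the other. With $d=C\log T$ the quality at step $T$ can always be estimated (Theorem~\ref{thm:budget}).
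\item \textbf{The small-step theorem cannot be extended to stationary laws} under its own hypotheses, even in one dimension (Proposition~\ref{prop:smooth}).
\end{enumerate}
The first three results hold for every continuous symmetric noise law of full support, at exactly those noise levels at which the gate differs from Barker's rule on the permitted steps. They are worst-case results, and we make no claim that an LLM behaves like our kernels.

\section{Setting}
A \emph{model} consists of a countable set $\mathcal X$, a non-constant quality $f:\mathcal X\to[0,1]$, a starting state $o$ and an irreducible mutation kernel $K$. It is \emph{reversible} if $K$ satisfies detailed balance for a probability law $\pi_0$. It has \emph{steps at most $h$} if $|f(x)-f(y)|\le h$ whenever $K(x,y)>0$. Throughout, $h\in(0,1]$ is fixed, and $F$ is a continuous, strictly increasing distribution function on $\mathbb R$ with $F(\Delta)+F(-\Delta)=1$.

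\begin{definition}[Regime R at precision $s>0$]
From the incumbent $x$, draw $y\sim K(x,\cdot)$ and move to it with probability $F\big(s(f(y)-f(x))\big)$; otherwise stay at $x$. If this chain has a stationary probability law, the \emph{plateau} $f^\star(s)$ is the mean of $f$ under it.
\end{definition}
The chain is irreducible, so it has at most one stationary law. If each task scores $x$ as $f(x)$ plus independent $N(0,\tau^2/2)$ noise, a minibatch of size $m$ gives $F=\Phi$ and $s=\sqrt m/\tau$. The two conditions that \citet[Section~3.2]{li2026} asks of a minibatch gate, Gaussian means and a scale $\tau$ common to all pairs, then hold exactly.

\paragraph{The non-logistic range.} Put
\[\ell(\Delta)=\log\frac{F(\Delta)}{F(-\Delta)},\qquad S=\{s>0:\ \ell\text{ is not linear on }[0,sh]\}.\]
The set $S$ is empty if $F$ is logistic, and is a half-line $(s_0,\infty)$ otherwise. For Gaussian noise $S=(0,\infty)$. If $s\notin S$, every reversible model with steps at most $h$ has stationary law proportional to $e^{\beta f}\pi_0$, with $\beta=\ell(sh)/h$ \citep[Lemma~1]{li2026}. We assume from now on that $S$ is not empty.

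\begin{definition}[Experiment of width $d\ge1$]
An experiment on a reversible model grows a forest of candidates, each carrying a state. At each stage it either starts a new tree, at $o$ or at a sample from $\pi_0$, or uses $K$ to draw a child of a candidate that has fewer than $d$ children so far. It sees the exact quality of each new candidate, but not its state. Its choices may be random and may depend on all it has seen, and it need not stop. Two models are \emph{$d$-twins} if every such experiment has the same law of observations in both.
\end{definition}
The calibration of \citet{li2026}, which consists of unselected walks and fresh children of the start, has width $1$. Twins therefore share the tilt prediction, the parent--child correlation, the projected kernel and every other statistic of the qualities along a walk. Larger widths also allow comparisons between siblings and selection among them.

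\section{Stationary laws under non-logistic noise}
\subsection{Reduction to networks}
We describe kernels by symmetric edge weights $Q(x,y)$ and summable positive vertex weights $w(x)\ge\sum_yQ(x,y)$. Set $K(x,y)=Q(x,y)/w(x)$ for $y\ne x$, and put the remaining probability on $x$. Then $K$ is reversible with $\pi_0\propto w$. Write
\[q(x,y)=Q(x,y)\,F\big(s(f(y)-f(x))\big).\]
The measure $g\,w$ is invariant for regime R if and only if, at every $x$,
\begin{equation}\label{eq:bal}
g(x)\sum_yq(x,y)=\sum_yg(y)\,q(y,x).
\end{equation}
This equation does not involve $w$, and scaling $Q$ does not change it.

A \emph{network} is a finite connected graph with edge weights, qualities and two terminals $a\ne b$. Given $g(a)$ and $g(b)$, equation~\eqref{eq:bal} at the other vertices has a unique solution, which is continuous in $s$. It describes flow that leaves the terminals and is routed in proportion to $q$ until it next meets a terminal. The net flow from $a$ to $b$ is thus $c_+g(a)-c_-g(b)$, where
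\[c_+=\sum_yq(a,y)\Pr\nolimits_y(\text{the chain with jump rates $q$ hits $b$ before $a$})>0,\]
and $c_-$ is defined with $a$ and $b$ exchanged. We call $r=c_+/c_-$ the \emph{odds} of the network. When there is no net flow, $g(b)=r\,g(a)$. A single edge with quality increment $\Delta$ has odds $e^{\ell(s\Delta)}$.

\begin{lemma}[Composition rules]\label{lem:rules}
Exchanging the terminals inverts $r$. In parallel, the numbers $c_\pm$ add. Networks with numbers $c_\pm$ and $c'_\pm$, joined in series in this order, have numbers
\[\frac{c_+c'_+}{c_-+c'_+}\quad\text{and}\quad\frac{c_-c'_-}{c_-+c'_+},\]
so their odds multiply. At the joint, $g$ lies between $r\,g(a)$ and $g(b)/r'$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition. In series the two net flows are equal, so the value at the joint is $(c_+g(a)+c'_-g(b))/(c_-+c'_+)$. This is a weighted mean of $r\,g(a)$ and $g(b)/r'$. Substituting it into either flow gives the formulas.
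\end{proof}

Two simple networks will recur. A \emph{flat edge of size $t$} joins two vertices of quality $1$ with weight $2t$, so that $c_\pm=t$. The \emph{ramp} is a path with unit edge weights that descends from quality $1$ to $0$ in $\lceil1/h\rceil$ equal steps. We write $\lambda_0(s)\in(0,1)$ for its odds.

\subsection{A switch that calibration cannot see}
Let $k=d+2$, and let $\psi$ be the shifted Chebyshev polynomial of degree $k$, defined by $\psi(\cos^2(\phi/2))=\cos k\phi$. For a \emph{switch} $\omega\in\{0,1\}$, let $p_1,\dots,p_k\in(0,1)$ be the roots of $\psi(p)=\omega-\frac12$. The two equations differ only in their constant terms. By Newton's identities,
\begin{equation}\label{eq:mom}
\sum_ip_i^{\,j}\ \text{ does not depend on $\omega$ for }0\le j\le d+1.
\end{equation}

Take $\theta,\theta'>0$ with $\theta+\theta'\le h$. A \emph{dip} is the following network. Its terminals $a,b$ have quality $1$. It has a vertex $v$ of quality $1-\theta$ and a \emph{bundle} of vertices $x_1,\dots,x_k$ of quality $1-\theta-\theta'$. Its edge weights are
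\[Q(a,x_i)=1-p_i,\qquad Q(x_i,v)=p_i,\qquad Q(v,b)=1.\]
By~\eqref{eq:mom}, the total edge weight at each vertex is independent of $\omega$.

\begin{lemma}[Switches are invisible]\label{lem:twins}
Let a model given by $(Q,w)$ contain any number of dips, each with its edge weights scaled by a positive constant. Suppose that every bundle vertex $x$ differs from $o$, has only its two edges, is adjacent to no bundle vertex, and has $w(x)=\sum_yQ(x,y)$. Then changing any set of switches, with $w$ fixed, gives a $d$-twin.
\end{lemma}
\begin{proof}
The probability of a finite transcript is a product of two factors. One comes from the experimenter's choices and does not depend on the model. The other is the probability that the $K$-chain indexed by the resulting forest shows the recorded qualities. Merge each bundle into one label, and let every other state be its own label. Labels determine qualities, so it suffices to show that each labelling of a fixed forest has a probability independent of the switches.

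If two adjacent nodes carry bundle labels, this probability is zero. Otherwise the sum over the hidden indices factorises over the nodes with bundle labels. Such a node has at most one parent and $d$ children. Each incident edge contributes $p_i$ or $1-p_i$ times a constant, and $\pi_0$ is constant on the bundle. The factor of the node is therefore a constant times $\sum_ip_i^{\,j}(1-p_i)^{j'}$ with $j+j'\le d+1$, and~\eqref{eq:mom} applies. The remaining factors, including holding probabilities, do not depend on the switches.
\end{proof}

The search can see the switch, because it draws children until one is accepted. Its exit probabilities are rational functions of $p_i$, where an experiment of bounded width sees only polynomials.

\begin{lemma}[Selection sees the switch]\label{lem:dip}
For both values of $\omega$ a dip has odds $e^{-\chi(s)}$, where
\[\chi(s)=\ell(s\theta+s\theta')-\ell(s\theta)-\ell(s\theta').\]
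For every $s>0$, its number $c_-$ is strictly larger for $\omega=0$ than for $\omega=1$.
\end{lemma}
\begin{proof}
Put $A=F(s\theta')$ and $B=F(s\theta+s\theta')>A$. By Lemma~\ref{lem:rules}, the part between $a$ and $v$ has numbers $(1-B)AH_\omega$ and $B(1-A)H_\omega$, where
\[H_\omega=\sum_i\frac{p_i(1-p_i)}{(1-p_i)B+p_iA}.\]
Adding the last edge in series gives the stated odds and
\begin{equation}\label{eq:cminus}
c_-=\frac{B(1-A)H_\omega\,F(-s\theta)}{B(1-A)H_\omega+F(s\theta)},
\end{equation}
which is strictly increasing in $H_\omega$. Let $z=B/(B-A)>1$. Then $(1-p)B+pA=(B-A)(z-p)$, and
\[\frac{p(1-p)}{z-p}=p+z-1-\frac{z(z-1)}{z-p},\qquad \sum_i\frac1{z-p_i}=\frac{\psi'(z)}{\psi(z)-\omega+\frac12}.\]
For $z>1$ we have $1\le\psi(z)\le(4z)^k$ and $\psi'(z)\ge1$. Together with~\eqref{eq:mom}, this gives
\begin{equation}\label{eq:gap}
H_0-H_1=\frac{z(z-1)}{B-A}\cdot\frac{\psi'(z)}{\psi(z)^2-\frac14}\ \ge\ z(z-1)(4z)^{-2k}>0.\qedhere
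\end{equation}
\end{proof}

A \emph{cell} is a dip in parallel with a flat edge of size $t>0$. With $c_-$ as in~\eqref{eq:cminus}, its odds are
\begin{equation}\label{eq:cell}
r(s,\omega)=\frac{t+e^{-\chi(s)}c_-}{t+c_-}.
\end{equation}
Logistic noise has $\chi=0$, and then $r=1$. If $\chi(s)\ne0$, the switch changes the odds.

\subsection{Every plateau curve occurs}
Let $\mathcal N$ be the class of networks built from cells and flat edges by series and parallel composition and by exchange of terminals, with one switch $\omega$ shared by all cells. Their odds are functions on $S\times\{0,1\}$. We write $C_0$ for the continuous real functions on this space that tend to zero at both ends of $S$, with the supremum norm.

\begin{lemma}[Density]\label{lem:dense}
The functions $\log r_N$, $N\in\mathcal N$, form a dense subset of $C_0$.
\end{lemma}
\begin{proof}
For a dip, $c_+\le kF(-s\theta-s\theta')$ and $c_-\le F(-s\theta)$, so both tend to $0$ as $s\to\infty$. Also $\chi(s)\to0$ as $s\downarrow s_0$. Hence a cell has $r-1\in C_0$, and its numbers $c_\pm$ lie between two positive constants. By Lemma~\ref{lem:rules}, both properties pass to all of $\mathcal N$. In particular $\log r_N\in C_0$. The closure $\mathcal G$ of these functions is an additive group, again by Lemma~\ref{lem:rules}.

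Follow $N\in\mathcal N$ by a flat edge of size $\epsilon$. The result has $c_-=\epsilon+O(\epsilon^2)$ and $c_+=r_Nc_-$. Put it in parallel with a flat edge of size $1$. The log-odds are now $\epsilon(r_N-1)+O(\epsilon^2)$, uniformly. Taking $n$ copies in series, with $\epsilon=\gamma/n$ and $n\to\infty$, shows that $\gamma(r_N-1)\in\mathcal G$ for all $\gamma>0$. So $\mathcal G$ contains the linear span $\mathcal A$ of the functions $r_N-1$. This span is an algebra, since odds multiply in series and
\[(r-1)(r'-1)=(rr'-1)-(r-1)-(r'-1).\]
By the Stone--Weierstrass theorem, it remains to show that $\mathcal A$ vanishes at no point and separates points.

Let $s\in S$. A continuous additive function on $[0,sh]$ is linear, so some admissible $\theta,\theta'$ give $\chi(s)\neq0$. By~\eqref{eq:cell} and Lemma~\ref{lem:dip}, the numbers $r(s,0)$, $r(s,1)$ and $1$ are then distinct.

Now let $s<s'$ in $S$, and suppose that $\chi(s)=\chi(s')$ for all admissible $\theta,\theta'$. Replacing $(\theta,\theta')$ repeatedly by $(s/s')(\theta,\theta')$ gives $\chi(s')=\chi\big(s'(s/s')^n\big)\to0$. This holds for all $\theta,\theta'$, contrary to the previous paragraph. So some dip has $\chi(s)\ne\chi(s')$. As $t\to0$ the odds~\eqref{eq:cell} tend to $e^{-\chi}$, so for small $t$ they separate $(s,\omega)$ from $(s',\omega')$.
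\end{proof}

Let $W_0,W_1:S\to(0,\infty]$. We say that a model \emph{has response} $(W_0,W_1)$ if, for each $s\in S$, regime R has a stationary law exactly when $W_0(s)+W_1(s)<\infty$, and in that case
\[f^\star(s)=\frac{W_1(s)}{W_0(s)+W_1(s)}.\]

\begin{theorem}[Classification of responses]\label{thm:main}
Let $F$, $h$ and $S\neq\emptyset$ be as in Section~2, and let $d\ge1$.

(a) Every model, reversible or not, has a response $(W_0,W_1)$ in which both functions are lower semicontinuous.

(b) There is a family of reversible models with steps at most $h$, sharing $\mathcal X$, $f$, $o$ and $\pi_0$, such that any two are $d$-twins and every pair of lower semicontinuous functions $W_0,W_1:S\to(0,\infty]$ is the response of one of them.
\end{theorem}
\begin{proof}[Proof sketch]
For (a), take the expected sums of $1-f$ and $f$ over an excursion from $o$. For (b), attach countably many finite branches to $o$, each with its own switch. By Lemma~\ref{lem:dense}, a branch can be made to carry little invariant mass when switched off, and nearly a prescribed function of $s$ when switched on. Let these functions run through a dense set, and switch branches on greedily so that their masses add up to the target. The complete proof is in Appendix~\ref{app:proofs}.
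\end{proof}

\begin{corollary}[Gaussian noise]\label{cor:gauss}
Let $F=\Phi$. Each of the following occurs within the family of Theorem~\ref{thm:main}(b).
\begin{enumerate}
\item[(a)] The plateau is any prescribed continuous function $L:(0,\infty)\to(0,1)$.
\item[(b)] Given $\tau>0$, a set $M$ of positive integers and numbers $L_m\in(0,1)$ for $m\in M$, the search with minibatch size $m$ has a stationary law if and only if $m\in M$, and its plateau is then $L_m$.
\item[(c)] The set of precisions with a stationary law is any prescribed $F_\sigma$ subset of $(0,\infty)$, that is, any countable union of closed sets. No other set occurs in any model.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $(W_0,W_1)=(1-L,L)$. For (b), take $(1-L_m,L_m)$ at $\sqrt m/\tau$ for $m\in M$, and $(\infty,\infty)$ elsewhere. These functions are lower semicontinuous because the chosen points form a closed discrete set. For (c), given closed sets $E_1\subseteq E_2\subseteq\cdots$, take $W_0(s)=W_1(s)=\inf\{n:s\in E_n\}$. Conversely, the sets $\{W_0+W_1\le n\}$ are closed by Theorem~\ref{thm:main}(a).
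\end{proof}

Thus the same calibration data are compatible with a plateau that rises with $m$, one that falls, one that alternates between $0.01$ and $0.99$, and one that exists only for prime $m$.

\begin{remark}[Finite spaces]
Follow a network $N\in\mathcal N$ by the ramp. Scale all edge weights by $\epsilon$, give the two end vertices weight $1$, and put $w(x)=\sum_yQ(x,y)$ elsewhere. As $\epsilon\to0$ the plateau tends to $1/(1+\lambda_0r_N)$, uniformly on compact subsets of $S$. By Lemmas~\ref{lem:twins} and~\ref{lem:dense}, any two continuous $(0,1)$-valued curves on a compact interval in $S$ are therefore uniform limits of the plateau curves of finite $d$-twins.
\end{remark}

\begin{remark}[Programs that fail to run]\label{rem:fail}
Extend the setting by a state $\dagger$ that is visibly invalid and never accepted. Put $K'(x,\cdot)=\frac12K(x,\cdot)+\frac12\delta_\dagger$ and $K'(\dagger,\cdot)=\frac12\pi_0+\frac12\delta_\dagger$. This kernel is reversible, and it is within $2^{-t}$ of its equilibrium in total variation after $t$ steps from any state. The search is only slowed by a factor of two, and an experiment on $K'$ can be simulated on $K$ with the same width. So if such large steps are allowed, the conclusions on responses and twins hold for mutation operators that mix in a constant number of steps.
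\end{remark}

\subsection{Small steps: a diffusion limit without a stationary law}
Theorem~1 of \citet{li2026} concerns $\pi_0$-reversible kernels $K_\epsilon$ on Euclidean space. It assumes step covariance $\epsilon^2I+o(\epsilon^2)$, third moments $O(\epsilon^3)$, convergence of $\epsilon^{-2}(K_\epsilon-I)$ to the Langevin generator of $\pi_0$, and a smooth $f$ with bounded first and second derivatives. It concludes that the rescaled generator of regime R converges to that of a diffusion whose stationary law is the tilt, when the tilt is normalisable.

\begin{proposition}\label{prop:smooth}
On $\mathbb R$, let $\pi_0$ be the standard Cauchy law, let $K_\epsilon$ be the Metropolis kernel for $\pi_0$ with proposals $x\pm\epsilon$, and let $f(x)=\sin x+\frac12\sin2x$. These satisfy the hypotheses above, and the tilt is normalisable. Yet for $F=\Phi$, any $s>0$ and all sufficiently small $\epsilon$, regime R has no stationary probability law.
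\end{proposition}
\begin{proof}
The hypotheses follow from Taylor expansion, since $\log\pi_0$ has bounded derivatives, and the tilt is normalisable because $f$ is bounded. Started at $x$, regime R is an irreducible birth--death chain on $x+\epsilon\mathbb Z$. For $n\ge0$, its reversible measure gives $x+n\epsilon$ the weight
\[\pi_0(x+n\epsilon)\exp\sum_{i=0}^{n-1}\ell(s\Delta_i),\qquad \Delta_i=f(x+(i+1)\epsilon)-f(x+i\epsilon).\]
With $\beta=4s\Phi'(0)$, we have $\ell(s\Delta)=\beta\Delta+\frac{4-\pi}{48}(\beta\Delta)^3+O(\Delta^5)$. The linear terms telescope to a bounded sum. Moreover $\Delta_i^3=\epsilon^2\int_{x+i\epsilon}^{x+(i+1)\epsilon}(f')^3+O(\epsilon^4)$, and $(f')^3=(\cos x+\cos2x)^3$ has mean $3/4$ over a period. The exponent is therefore
\[n\Big(\frac{4-\pi}{64}\beta^3\epsilon^3+O(\epsilon^4)\Big)+O(1),\]
uniformly in $x$. For small $\epsilon$ the weights grow exponentially, so the chain is not positive recurrent. From every $x$, the probability of being in a given bounded interval at time $t$ thus tends to $0$. By dominated convergence, a stationary probability law would give every bounded interval mass zero.
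\end{proof}

\section{Finite budgets and the role of branching}
Theorem~\ref{thm:main} concerns the long run, and it fixes the width of the experiment. Some restriction on the experiment is needed, since one could simply run the search. The next result gives the order of the width at which prediction becomes possible. The \emph{level} at step $t$ is $\E f(X_t)$, where $X_t$ is the incumbent.

\begin{theorem}[Logarithmic width]\label{thm:budget}
Fix $s\in S$ and $\delta\in(0,\frac12)$. There are $c,C>0$, depending only on $F,h,s,\delta$, such that the following hold for all large $T$.

(a) There are two finite reversible models with steps at most $h$ that are $\lfloor c\log T\rfloor$-twins and such that, from every initial state and at every step $t\ge T$, the level is at most $\delta$ in one and at least $1-\delta$ in the other.

(b) One experiment of width at most $C\log T$, using at most $CT$ candidates, estimates the level at step $T$ from $o$ to within $\delta$, with probability at least $0.9$, in every reversible model with steps at most $h$.
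\end{theorem}
\begin{proof}[Proof sketch]
By~\eqref{eq:gap}, a switch changes the log-odds of a cell by at least $e^{-O(d)}$. A chain of $e^{O(d)}$ cells therefore moves almost all stationary mass from one end to the other, and it mixes in $e^{O(d)}$ steps. For (b), a search of length $T$ is unlikely to reject $C\log T$ children in a row. The complete proof is in Appendix~\ref{app:proofs}.
\end{proof}

In one of the two models of part (a), any prediction based on an experiment of width $\lfloor c\log T\rfloor$ is wrong by at least $\frac12-\delta$ with probability at least $\frac12$. Taking more samples does not reduce this error.

\section{Related work}
\paragraph{Noise as a temperature.} The setting, the calibration protocol and the existence question are from \citet{li2026}. Earlier, \citet{ball2003} observed that keep-if-better with Gaussian errors approximates the Glauber rule while violating detailed balance. They gave the leading correction that we use in Proposition~\ref{prop:smooth}. In evolutionary games, \citet{wu2013} show that the ranking of strategies can change with the intensity of selection. \citet{sudholt2021} gives a landscape on which noise speeds up local search, and \citet{hu2026} find empirically that larger selection sets help on some tasks and not on others. That less noise need not help is thus known in related settings. To our knowledge, the classification of all responses and its realisation with fixed calibration data are new.

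\paragraph{Perturbed Markov chains.} The closest earlier counterexamples are those of \citet{medina2016}, who show that noisy Metropolis--Hastings can be transient although the exact chain is geometrically ergodic. Their examples use an unbounded log-target and specially chosen two-point noise, in one case varying with the state in a pattern of period three. Our results hold for bounded quality and a prescribed symmetric noise law. Obtaining drift from an asymmetric periodic pattern, as in Proposition~\ref{prop:smooth}, is the ratchet idea behind Parrondo's games \citep{harmer1999}. Positive perturbation bounds \citep{rudolf2018,lin2023} require the error per step to be small in relation to a mixing rate, an assumption that we do not make.

\paragraph{Methods.} Series and parallel reduction for non-reversible chains is developed by \citet{balazs2016}, and series--parallel graphs underlie density theorems such as that of \citet{sokal2004}. Non-identifiability of functions of Markov chains goes back to \citet{blackwell1957}. Matching moments to defeat a bounded number of draws per hidden parameter is used for mixtures by \citet{rabani2014}, and Chebyshev polynomials are a standard tool for such bounds \citep{wuyang2019}. In form, Theorem~\ref{thm:main} resembles the result of \citet{greenbaum1996} that any non-increasing GMRES convergence curve can occur with prescribed eigenvalues.

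\section{Discussion and limitations}
\paragraph{What a predictor needs.} Reversibility, small steps and exactly Gaussian noise of constant scale do not suffice to justify any prediction of the plateau from the qualities along unselected walks. Nor do they imply that the plateau rises with the minibatch size. A guarantee needs a further assumption or a different experiment. In our examples the missing information is how the child distribution varies among parents of equal quality, and it can be measured only by drawing many children of the same parent.

\paragraph{Limitations.} Our experiments see qualities and genealogy. A predictor that reads programs, or recognises repeated ones, is not covered. The small-step kernels of Theorem~\ref{thm:main} may mix very slowly, and the fast mixing of Remark~\ref{rem:fail} is bought with large steps. The classification is for countable spaces and a fixed noise shape. It does not cover the pair-dependent gates that arise from a finite task pool. We have not determined the best constants in Theorem~\ref{thm:budget}, and the budgets at which our construction applies are large when $sh$ is small. The results do not explain the particular discrepancies measured by \citet{li2026}.

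\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Theorem~\ref{thm:main}(a).} Start regime R at $o$, let $\zeta\in[1,\infty]$ be the first return time, and put
\[W_0(s)=\E\sum_{t<\zeta}\big(1-f(X_t)\big),\qquad W_1(s)=\E\sum_{t<\zeta}f(X_t).\]
Both are positive, since the chain is irreducible and $f$ is not constant. Every transition probability is continuous in $s$; for holding probabilities this follows from dominated convergence. Expanding over finite paths writes $W_0$ and $W_1$ as countable sums of non-negative continuous functions, so they are lower semicontinuous. An irreducible chain has a stationary law exactly when $\E\zeta=W_0+W_1$ is finite. That law is the normalised occupation measure of an excursion, which gives the formula for $f^\star$.\qed

\paragraph{Theorem~\ref{thm:main}(b).} Inequalities between pairs are meant coordinatewise, and a scalar added to or compared with a pair acts on both coordinates. Let $I_1\subseteq I_2\subseteq\cdots$ be compact intervals in $S$ whose interiors cover $S$. The pairs of non-negative, compactly supported continuous functions on $S$ form a separable set in the supremum norm. Choose a sequence $u_j=(u_{j0},u_{j1})$, $j\ge1$, of such pairs, every tail of which is dense. Put $w_j=2^{-j-2}$ and $\lambda_1=1$.

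\emph{Step 1: the family.} For $j\ge1$ and $e\in\{0,1\}$, the function $\log\big(1+\omega u_{je}/(w_j\lambda_e)\big)$ of $(s,\omega)$ lies in $C_0$. Since $w_j\lambda_e+\omega u_{je}$ is bounded, Lemma~\ref{lem:dense} gives $N_{je}\in\mathcal N$ whose odds $r_{je}$ satisfy $|w_j\lambda_er_{je}-w_j\lambda_e-\omega u_{je}|\le w_j$. As $\lambda_e\le1$,
\begin{equation}\label{eq:res}
|w_j\lambda_er_{je}-\omega u_{je}|\le2^{-j-1}\quad\text{on }S\times\{0,1\}.
\end{equation}
Let $f(o)=1$ and $w(o)=1$. \emph{Arm} $(j,e)$ is a copy of $N_{je}$ with first terminal $o$, followed by the ramp if $e=0$. Its last vertex $y_{je}$ has quality $e$ and receives weight $w_j$. Different arms meet only at $o$. \emph{Branch} $j$ consists of the arms $(j,0)$ and $(j,1)$, with a common switch $\omega_j$ and with all edge weights multiplied by a number $\epsilon_j>0$ chosen below. Its \emph{inner} vertices, those other than $o,y_{j0},y_{j1}$, receive $w(x)=\sum_yQ(x,y)$.

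On each arm, let $g$ be the solution with $g(o)=1$ and no net flow. It does not depend on $\epsilon_j$, and $g(y_{je})=\lambda_er_{je}$. For either value of $\omega_j$, the sum of $gw$ over the inner vertices of branch $j$ is at most $\epsilon_jM_j(s)$, where $M_j$ is continuous and independent of $\epsilon_j$. Choose $\epsilon_j$ so small that $\epsilon_jM_j\le4^{-j}$ on $I_j$ and that the total edge weight of the branch is at most $w_j$.

Then $w$ is summable and independent of the switches, and $w(x)\ge\sum_yQ(x,y)$ everywhere. Each sequence $(\omega_j)$ thus defines a reversible model with steps at most $h$, and all have the same $\mathcal X,f,o,\pi_0$. By Lemma~\ref{lem:twins}, any two are $d$-twins.

\emph{Step 2: the response of a member.} The function
\[G=1+\sum_j2^{j+1}\epsilon_jM_j\]
is finite and continuous on $S$, since the series converges uniformly on each $I_n$. Let $U_j(s,\omega_j)$ be the pair $\sum_xg(x)w(x)\,\big(1-f(x),f(x)\big)$, summed over the vertices $x\ne o$ of branch $j$. The inner vertices contribute at most $2^{-j-1}G$. With~\eqref{eq:res} this gives
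\begin{equation}\label{eq:U}
|U_j(\cdot,\omega)-\omega u_j|\le2^{-j}G,\qquad\omega\in\{0,1\}.
\end{equation}
No arm carries net flow, so~\eqref{eq:bal} holds at every vertex, including $o$, and $gw$ is invariant. Each excursion from $o$ stays in one finite arm. The chain is therefore recurrent, and its invariant measure is unique up to a factor. Hence the model has response
\[V=(0,1)+\sum_jU_j(\cdot,\omega_j).\]
By~\eqref{eq:U}, the response $V^{\rm off}$ with all switches at $0$ is continuous and at most $2G$. The increments $D_j=U_j(\cdot,1)-U_j(\cdot,0)$ are continuous and satisfy $|D_j-u_j|\le2^{1-j}G$.

\emph{Step 3: choosing the switches.} Let $W=(W_0,W_1)$ be given. Positive lower semicontinuous functions are bounded away from zero on compact sets. So there is a continuous $\Gamma:S\to(0,\infty)$ with $\Gamma W\ge3G$. It suffices to achieve $V=\Gamma W$.

The pair $Y=\Gamma W-V^{\rm off}$ is lower semicontinuous and at least $G$. It is therefore the pointwise limit of a non-decreasing sequence of finite continuous pairs $Y_n$, with $Y_0=(G,G)$. We choose $j_1<j_2<\cdots$ so that the sums $\Sigma_n=D_{j_1}+\dots+D_{j_n}$ satisfy
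\begin{equation}\label{eq:greedy}
\Sigma_n\le Y_n-2^{-n}G\ \text{ on }S,\qquad \Sigma_n\ge Y_n-2^{1-n}G\ \text{ on }I_n.
\end{equation}
The first inequality holds for $n=0$, with $\Sigma_0=0$. If it holds for $n-1$, the continuous pair
\[Z=Y_n-\Sigma_{n-1}-3\cdot2^{-n-1}G\]
is positive. Let $\varphi:S\to[0,1]$ be continuous, compactly supported and equal to $1$ on $I_n$. Every tail of $(u_j)$ is dense and $G\ge1$, so there are arbitrarily large $j$ with $|D_j-\varphi Z|\le2^{-n-1}G$. Take such a $j$ as $j_n$. The first inequality in~\eqref{eq:greedy} follows from $\varphi Z\le Z$, and the second from $\varphi Z=Z$ on $I_n$.

By~\eqref{eq:greedy}, $\Sigma_n\to Y$ pointwise, including where $Y$ is infinite. Set $\omega_j=1$ exactly for $j\in\{j_1,j_2,\dots\}$. The series defining $V$ has non-negative terms. Its partial sum up to $j_n$ differs from $V^{\rm off}+\Sigma_n$ by $\sum_{j>j_n}U_j(\cdot,0)\le2^{-j_n}G$. Hence $V=V^{\rm off}+Y=\Gamma W$.\qed

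\paragraph{Theorem~\ref{thm:budget}(a).} Constants $c,C>0$ depend only on $F,h,s,\delta$ and may change from line to line. Let $d\ge1$, $k=d+2$ and $\alpha=F(-sh)>0$. In a model with steps at most $h$, every acceptance probability lies in $[\alpha,1-\alpha]$.

\emph{Step 1: one cell.} Fix $\theta,\theta'$ with $\chi=\chi(s)\ne0$, and take the cell with $t=1$. Let $\eta=|\log r(s,1)-\log r(s,0)|$. Both log-odds lie between $0$ and $-\chi$, so $\eta\le|\chi|$. Since $H_\omega\le k/A$, the derivative of~\eqref{eq:cminus} with respect to $H_\omega$ is at least $c/k^2$ between $H_1$ and $H_0$. Since $c_-\le1$, the logarithm of~\eqref{eq:cell} has derivative at least $c$ in absolute value with respect to $c_-$. With~\eqref{eq:gap}, these bounds give $\eta\ge e^{-Ck}$.

\emph{Step 2: the two models.} A \emph{unit} is this cell with switch $\omega$, followed by a copy with exchanged terminals and switch $1-\omega$. Its log-odds are $\eta$ for one value of $\omega$ and $-\eta$ for the other. Put
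\[\Lambda=\log\frac4{\delta\lambda_0(s)},\qquad n=\lceil\Lambda/\eta\rceil\le e^{Ck}.\]
Join $n$ units and then the ramp in series. Call the first vertex $y_1=o$ and the last vertex $y_0$; their qualities are $1$ and $0$. Let $g$ solve~\eqref{eq:bal} with $g(y_1)=1$. Then $g(y_0)=\lambda_0e^{\pm n\eta}$, which is at least $4/\delta$ for one value of $\omega$ and at most $\delta/4$ for the other.

We claim that $c\le g\le C$ everywhere. At the terminals of the cells, $|\log g|\le n\eta+|\chi|\le\Lambda+2|\chi|$. The ramp changes $g$ by a bounded factor. Inside a dip, apply the last statement of Lemma~\ref{lem:rules}, first at $v$ and then at each $x_i$; the odds involved do not depend on $k$ or $p_i$. This proves the claim.

Give every vertex other than $y_0,y_1$ the weight $\sum_yQ(x,y)$. These vertices carry $gw$-mass at most $Cnk$. Give each of $y_0,y_1$ the weight $C'nk$, where the constant $C'\ge2$ is so large that the other vertices have stationary probability at most $\delta/4$. Then $f^\star\le\delta/2$ for one value of $\omega$, and $f^\star\ge1-\delta/2$ for the other. By Lemma~\ref{lem:twins}, the two models are $d$-twins.

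\emph{Step 3: mixing.} In either model, let $P$ be the transition matrix of regime R and $\mu$ its stationary law. Each $p_i$ equals $\cos^2(\phi/2)$ for some $\phi\in[\frac\pi{3k},\pi-\frac\pi{3k}]$, so all edge weights are at least $c/k^2$. Hence
\[J:=\min_{Q(x,y)>0}\mu(x)P(x,y)\ge\frac c{nk^3}\ge e^{-Ck},\qquad|\mathcal X|\le e^{Ck}.\]
Also $\mu(x)\ge J$ and $P(x,x)\ge\alpha$ for all $x$. For any function $\xi$ on $\mathcal X$,
\begin{align*}
\Var_\mu\xi-\Var_\mu P\xi&=\sum_x\mu(x)\Var_{P(x,\cdot)}\xi\ \ge\ \alpha\sum_{x\ne y}\mu(x)P(x,y)\big(\xi(y)-\xi(x)\big)^2\\
&\ge\frac{\alpha J}{|\mathcal X|}(\max\xi-\min\xi)^2\ \ge\ \frac{\alpha J}{|\mathcal X|}\Var_\mu\xi.
\end{align*}
The second inequality is Cauchy--Schwarz along a simple path from a minimiser to a maximiser. Iterating from $\xi=f$ gives, for every $x$,
\[|P^tf(x)-f^\star|^2\le J^{-1}\Var_\mu P^tf\le J^{-1}\exp\big(-\alpha Jt/|\mathcal X|\big).\]
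This is at most $\delta^2/4$ for all $t\ge e^{C''k}$, with a constant $C''$. For large $T$, the choice $d=\lfloor\log T/(2C'')\rfloor$ gives $e^{C''k}\le T$.\qed

\paragraph{Theorem~\ref{thm:budget}(b).} Let $\alpha=F(-sh)$ and $d=\lceil\alpha^{-1}\log(2T/\delta)\rceil$. Simulate regime R from $o$ for $T$ steps, using the observed qualities and private randomness for the gate. If $d$ children of one incumbent are rejected, abandon the run and output $0$. Otherwise output the final quality. This experiment has width $d$. A run is abandoned with probability at most $T(1-\alpha)^d\le\delta/2$, so the mean output is within $\delta/2$ of the level. By Chebyshev's inequality, the average of $\lceil10/\delta^2\rceil$ independent runs is within $\delta/2$ of its mean with probability at least $0.9$.\qed

\end{document}
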